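# A Short Proof That Histograms Prevent Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the privacy of *recursive histograms*. Informally, such a histogram cuts space into cubes, keeps cutting the crowded ones, and publishes the exact population of each. Chawla, Dwork, McSherry, Smith and Wee proved that if the data are uniform in a $d$-dimensional cube, then an adversary who sees the histogram can *isolate* a record with probability only $2^{-\Omega(d)}$, however large the database.

We prove this theorem in under a page, using no estimate other than the volume of a ball. The proof gives an explicit bound and lowers the isolation constant from 121 to 10. Exchanging its one lemma for Hoeffding's inequality gives every constant above $2\sqrt7$, which is optimal for a guarantee that holds for every histogram.

## 1 Introduction

We revisit the privacy of *recursive histograms*. Informally, each record is a point in $\mathbb R^d$, and an adversary isolates a record by naming a location much closer to it than to almost all other records. Chawla, Dwork, McSherry, Smith and Wee [1] introduced this notion and showed that a recursive histogram of uniform data leaves the adversary an exponentially small chance of success (their Theorem 28, with Proposition 22 as the one-level case). We regard this as the main theorem of [1]. It protects all records at once, for databases of any size, and it underlies both the cross-training result of that paper and the sequel [2].

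The only proof we know of is the one in [1]. The existing arguments are more complicated than the statement suggests:

- The geometric part of [1] (Lemma 24 and Claim 27) shows that enlarging a ball increases its intersection with a cube exponentially. It compares each of two balls with a Gaussian, controls the error with a $\chi^2$ tail bound, and then compares Gaussian masses coordinate by coordinate. Large radii, and centers outside the cube, are separate cases.

- The probabilistic part (Lemma 23) introduces a second kind of adversary, who must announce a radius, and a density that approximates the adversary's view. A Chernoff bound handles this adversary, and a further argument returns to the original one.

- Chawla, Dwork, McSherry and Talwar [2] give another geometric argument, using caps and cones. For a convex cell lying between concentric balls whose radii have ratio $k$, it gives isolation constant $4k^2$. A cube has $k=\sqrt d$, so this does not recover the theorem.

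**A Tempting Shortcut.** One might show that each record is isolated with probability $2^{-\Omega(d)}$ and add up. This loses a factor of the database size $n$, and says nothing once $n$ is a large exponential in $d$. The difficulty is to obtain a bound in which $n$ does not appear.

### 1.1 Our Approach

- **Charging.** Let $t$ be the size of the crowd in which a record should hide. We show that each record is exponentially less likely to be isolated than to be among the $t-1$ records nearest the adversary's guess. The latter probabilities sum to at most $t-1$, so adding up costs $t-1$ in place of $n$.

- **Tiling.** We never estimate the intersection of a large ball with a cell. We tile it with dyadic cubes, each as large as possible. Any tile that reaches deep into the ball is then big, and a much smaller concentric ball has too little volume to fill more than an exponentially small part of it.

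## 2 What Does It Mean to "Isolate"?

The real database RDB consists of points $x_1,\dots,x_n$ drawn independently and uniformly from $[-1,1)^d$. The adversary sees a sanitized database and outputs a point $q\in\mathbb R^d$. She may toss coins and has unlimited computing power. Distances are Euclidean, and $B(q,r)$ is the closed ball of radius $r$ about $q$. Fix a real $c>1$ and an integer $t\ge2$.

**Definition 1 ($c$-isolation [1]).** *The point $q$ $c$-isolates $x_i$ if $B(q,\,c\|x_i-q\|)$ contains fewer than $t$ points of* RDB.

The adversary *succeeds* if she $c$-isolates at least one point. Decreasing $c$ makes success easier, so smaller constants give stronger theorems. We assume $n\ge t$, since otherwise every adversary succeeds.

## 3 Two Histogram Sanitizers

All cubes are products of half-open intervals. To *cut* a cube is to divide it into $2^d$ cubes of half the side. The *dyadic cubes* are the root $[-1,1)^d$ and all cubes obtainable from it by repeated cuts. Any two are nested or disjoint. Every dyadic cube $Q$ other than the root has a *parent* $P(Q)$, of twice the side.

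1. **The One-Level Histogram:** Cut the root.
2. **The Recursive Histogram:** Cut the root, and then keep cutting any resulting cube that holds at least $2t$ points. This stops almost surely, because the points are distinct.

The final cubes are called *cells*. The sanitizer publishes the cells and the number of points in each. In both cases, *the parent of every cell holds at least $t$ points*.

Write $C_i$ for the cell containing $x_i$.

**Claim 1.** *The list $(C_1,\dots,C_n)$ determines the histogram. Conditioned on this list, the points are independent and $x_i$ is uniform in $C_i$.*

*Proof.* Each cube the sanitizer examines is a union of cells, so moving points within their cells changes none of its counts or cuts. The databases that produce a given list therefore form exactly the product $C_1\times\dots\times C_n$. □

## 4 Summary of Results

### 4.1 Privacy of Histograms

Put
$$\varepsilon=\left(\frac{8.3}{c-1}\right)^{d}.$$

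**Theorem 2.** *Let $d\ge1$, $n\ge t\ge2$ and $c>1$. An adversary given the recursive histogram, or the one-level histogram, succeeds with probability at most $(t-1)\varepsilon$. The same bound holds conditioned on any possible value of the histogram.*

For $c\ge10$ and $t=2^{o(d)}$, the bound is $2^{-\Omega(d)}$, uniformly in $n$. This contains Proposition 22 and Theorem 28 of [1], which are proved there for the same range of $t$ with $c=121$. At that value our bound is less than $t\cdot14^{-d}$.

**Remark 1:** Some restriction on $t$ is necessary. Take $q=0$. With probability tending to 1 as $n\to\infty$, the $t$-th nearest point is at a distance $R<1$. Given such an $R$, the $t-1$ nearer points are independent and uniform in $B(0,R)$. The probability of success therefore tends to $1-(1-c^{-d})^{t-1}$, which is about $(t-1)c^{-d}$ when $t\ll c^d$.

### 4.2 Smaller Constants and Cross Training

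Section 5.1.3 of [1] announces the constants 8 for recursive histograms and 5 for one-level histograms, although its proofs give 121. Appendix A establishes both, and finds the exact threshold $2\sqrt7\approx5.29$ for a guarantee conditioned on an arbitrary recursive histogram. Appendix B derives the cross-training result of [1]. The proof of Theorem 2 uses neither appendix.

We do not treat the separate results of [1] on pure perturbation and on clustering.

## 5 Related Work

The model, the sanitizers and the conditional uniformity in Claim 1 come from [1]. So does the plan of comparing the portions of a cell covered by two concentric balls, with the parent supplying the crowd; see also Condition (1) of [2]. Our contribution is the way this comparison is proved and then turned into a bound on isolation.

Both of our devices are familiar elsewhere. Fixing all variables but one, so that the others determine a threshold for it, is the method behind the isolating lemma of Mulmuley, Vazirani and Vazirani [5], where "isolating" has a different meaning. Decomposing an open set into dyadic cubes goes back to Whitney [6].

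The concentration of squared distances used in Appendix A also appears in Lemma 29 of [1]. Appendix B bounds a guessing probability by the integral of the largest likelihood, a standard step in the study of information leakage [4].

## 6 The Privacy Proof

Once $q$ is fixed, write $U(r)$ for the *open* ball of radius $r$ about $q$. We need one geometric fact, proved in Section 6.2.

**Lemma 3.** *If $Q$ is a dyadic cube with $P(Q)\not\subseteq U(\tau)$, then $\mathrm{Vol}(Q\cap U(\tau/c))\le\varepsilon\,\mathrm{Vol}(Q)$.*

### 6.1 Proof of Theorem 2

Condition on the list $(C_1,\dots,C_n)$ and on the adversary's coins. By Claim 1, $q$ is now fixed, and the points are independent and uniform in their cells.

Let $\tau_i$ be the $(t-1)$-st smallest of the distances $\|x_j-q\|$ with $j\ne i$. By Definition 1, $x_i$ is isolated exactly when $x_i\in U(\tau_i/c)$. Call $x_i$ *near* if $x_i\in U(\tau_i)$. At most $t-1$ points are near, because among any $t$ points, one farthest from $q$ is not. It is therefore enough to show that
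$$\Pr[x_i\text{ is isolated}]\le\varepsilon\,\Pr[x_i\text{ is near}], \tag{1}$$
since the right-hand sides sum to at most $(t-1)\varepsilon$.

Fix all points except $x_i$. This fixes $\tau=\tau_i$ and leaves $x_i$ uniform in $C_i$. The ball $U(\tau)$ holds at most $t-2$ of the fixed points, while $P(C_i)$ holds at least $t-1$. Hence $P(C_i)\not\subseteq U(\tau)$.

Call the maximal dyadic cubes contained in $C_i\cap U(\tau)$ *tiles*. They are disjoint, and they cover $C_i\cap U(\tau)$ because $U(\tau)$ is open. Every tile $Q$ has $P(Q)\not\subseteq U(\tau)$: we have just seen this if $Q=C_i$, and otherwise it follows from maximality. Summing Lemma 3 over the tiles gives
$$\mathrm{Vol}(C_i\cap U(\tau/c))\le\varepsilon\,\mathrm{Vol}(C_i\cap U(\tau)).$$
Dividing by $\mathrm{Vol}(C_i)$ and averaging over the fixed points gives (1). □

### 6.2 Proof of Lemma 3

Let $Q$ have side $h$, and put $r=\tau/c$. We may assume that $Q$ meets $U(r)$. Then $P(Q)$, whose diameter is $2h\sqrt d$, contains a point inside $U(r)$ and a point outside $U(cr)$. So $(c-1)r\le2h\sqrt d$, and the whole of $U(r)$ is small enough:
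$$\mathrm{Vol}(U(r))\le\int_{\mathbb R^d}e^{\frac d2\left(1-\|y-q\|^2/r^2\right)}\,dy=\left(\frac{\sqrt{2\pi e}\;r}{\sqrt d}\right)^{d}\le\left(\frac{2\sqrt{2\pi e}}{c-1}\right)^{d}h^d\le\varepsilon h^d. \tag{2}$$
Here the integrand is at least 1 on $U(r)$, and $2\sqrt{2\pi e}<8.3$. □

**Remark 2:** Suppose the adversary also knows the exact points $x_j$ for $j$ in some fixed set $J$. After conditioning on them, (1) still holds for every $i\notin J$. She therefore isolates one of the remaining points with probability at most $(t-1)\varepsilon$.

## 7 Summary and Future Work

The proof uses three facts: only $t-1$ records can be near the adversary's guess, the parent of each cell holds a crowd, and a cube has exponentially more volume than a ball whose radius is a small fraction of the cube's diameter.

Our lower bound of $2\sqrt7$ uses a very unlikely histogram. We have not determined the best constant when the probability is also taken over the histogram. Our cross-training bound, like that of [1], still depends on $n$.

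## A Smaller Constants

Fix $q$. For a cube $Q$ with side $h$ and center $m$, put $a=\|q-m\|$ and $s=h\sqrt{d/12}$. If $Y$ is uniform in $Q$, then
$$\mu(Q):=\mathbb E\|Y-q\|^2=a^2+s^2.$$
By Cauchy–Schwarz, for every $\lambda\ge0$,
$$(a+\sqrt\lambda\,s)^2\le(1+\lambda)\,\mu(Q). \tag{3}$$

**Lemma 4.** *For $\delta>0$, each of the events $\|Y-q\|^2\le(1-\delta)\mu(Q)$ and $\|Y-q\|^2\ge(1+\delta)\mu(Q)$ has probability at most $e^{-\delta^2d/30}$.*

*Proof.* Hoeffding's inequality [3] says that a sum of independent variables, confined to intervals of lengths $\ell_j$, deviates from its mean by at least $u$ in a specified direction with probability at most $\exp(-2u^2/\sum_j\ell_j^2)$.

Translate and scale so that $m=0$ and $h=1$. Then $(Y_j-q_j)^2$ lies in an interval of length $\ell_j=\frac14+2|q_j|$. Cauchy–Schwarz gives $\ell_j^2\le(\frac34+4)(\frac1{12}+q_j^2)$, so $\sum_j\ell_j^2\le5\mu(Q)$. Take $u=\delta\mu(Q)$ and use $\mu(Q)\ge d/12$. □

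### A.1 Recursive Histograms

**Theorem 5.** *For $c>2\sqrt7$, Theorem 2 holds with $\varepsilon$ replaced by $\exp(-(1-28/c^2)^2d/30)$. In particular, 8-isolation has probability at most $(t-1)e^{-d/95}$.*

*Proof.* Only Lemma 3 needs a new proof. Each point of $P(Q)$ differs from the center of $Q$ by at most $3h/2$ in every coordinate, so it lies within $a+\sqrt{27}\,s$ of $q$. If $P(Q)\not\subseteq U(\tau)$, then (3) gives $\tau^2\le28\mu(Q)$. Apply Lemma 4 with $\delta=1-28/c^2$. □

**Proposition 6.** *Fix $1<c<2\sqrt7$. For every $d$ and $t\ge2$ there is a recursive histogram on $2t+1$ points, conditioned on which an adversary succeeds with probability $1-2^{-\Omega(d)}$.*

*Proof.* Choose $\delta>0$ and $\eta=2^{-k}<1$, depending only on $c$, such that $c\sqrt{7(1+\delta)}<14-9\eta$. Take the histogram of a database with one point in $C=[-1,0)^d$ and $2t$ distinct points in $K=[1-\eta,1)^d$. Then $C$ is a cell and $K$ is a union of cells. Given this histogram, one point $Y$ is uniform in $C$ and all the others lie in $K$.

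Let $q=-\frac59(1,\dots,1)$. Then $\mu(C)=7d/81$, and $K$ is at distance $(14-9\eta)\sqrt d/9$ from $q$. By Lemma 4, with probability at least $1-e^{-\delta^2d/30}$ the ball $B(q,c\|Y-q\|)$ misses $K$, and $Y$ is isolated. □

### A.2 One-Level Histograms

**Theorem 7.** *An adversary given the one-level histogram 5-isolates a point with probability at most $3t\,e^{-d/750}$.*

*Proof.* Put $\gamma=e^{-d/750}$ and condition as in Section 6.1. The centers of a cube $Q$ and its parent are $\sqrt3\,s$ apart. The centers of two cells $C,C'$ are at most $\sqrt d$ apart, which is $\sqrt{12}\,s$ for a cell. Thus (3) gives
$$\mu(P(Q))\le(4+4)\mu(Q)=8\mu(Q),\qquad \mu(C')\le(13+1)\mu(C)=14\mu(C).$$
By Lemma 4, except with probability $t\gamma$, we have $\|x_j-q\|^2\le\frac{10}7\mu(C_j)$ for all $j\le t$. In that case $\tau_i^2\le20\mu(C_i)$ for every $i\le n$.

Now fix all points except $x_i$, and suppose $\tau=\tau_i$ satisfies $\tau^2\le20\mu(C_i)$. As tiles, take the maximal dyadic cubes $Q\subseteq C_i$ with $\mu(Q)<\frac25\tau^2$. They cover $C_i\cap U(\tau/5)$, because $\mu(Q)\to\|y-q\|^2$ as $Q$ shrinks to $y$.

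Every tile has $\tau^2\le20\mu(Q)$. This is our assumption if $Q=C_i$, and otherwise it follows from $\frac25\tau^2\le\mu(P(Q))\le8\mu(Q)$. By Lemma 4 with $\delta=1/5$, the ball $U(\tau/5)$ covers at most a fraction $\gamma$ of each tile. By Markov's inequality, $U(\tau)$ covers at least $3/5$ of each tile. Summing over tiles and averaging,
$$\Pr[x_i\text{ is isolated and }\tau_i^2\le20\mu(C_i)]\le\tfrac53\gamma\,\Pr[x_i\text{ is near}].$$
The probability of success is therefore at most $t\gamma+\frac53(t-1)\gamma\le3t\gamma$. □

## B Privacy Under Cross Training

The cross-training sanitizer of [1] splits the records into sets $D_1$ and $D_2$, independently of their values. We fix the split and assume $|D_1|\ge t$. The sanitizer builds the recursive histogram of $D_1$ and publishes the number of points of each set in each cell. For every $v\in D_2$ it also publishes $v'=v+\rho_vN_v$, where $\rho_v$ is the side of the cell containing $v$ and the $N_v$ are independent standard Gaussian vectors.

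**Theorem 8.** *An adversary given this sanitization succeeds with probability at most $n\,(12/(c-1))^d$.*

For $n=2^{o(d)}$ and $c\ge13$ this is $2^{-\Omega(d)}$. The result stated in Section 5.1.4 of [1] is the case $c=18$.

*Proof.* An adversary who has only the histogram of $D_1$ can simulate the rest of the release by sampling $D_2$ herself. A point of $D_1$ that is isolated in RDB is also isolated in $D_1$. By Theorem 2, some point of $D_1$ is isolated with probability at most $(t-1)\varepsilon\le|D_1|\varepsilon$.

For $v\in D_2$, condition on its cell $C$, on all the other points and their noise, and on the adversary's coins. Scale so that $C$ has side 1. Then $v$ is uniform in $C$, and $q=q(v')$ depends only on $v'$.

If $v$ is isolated, then one of the at least $t$ database points in $P(C)$ lies farther than $c\|v-q\|$ from $q$. Since $v\in P(C)$, this forces $\|v-q\|<r:=2\sqrt d/(c-1)$. By (2), a ball of radius $r$ has volume at most $\varepsilon$. Writing $\varphi$ for the standard Gaussian density,
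$$\Pr[\|v-q(v')\|<r]=\int_{\mathbb R^d}\int_{C\cap B(q(w),r)}\varphi(w-v)\,dv\,dw\le\varepsilon\int_{\mathbb R^d}\sup_{v\in C}\varphi(w-v)\,dw.$$
The last integral factors over coordinates. In each factor, the unit interval contributes $1/\sqrt{2\pi}$ and the two tails contribute $1/2$ each. Hence $v$ is isolated with probability at most
$$\varepsilon\left(1+\tfrac1{\sqrt{2\pi}}\right)^d\le\left(\frac{12}{c-1}\right)^d.$$
Sum over $D_2$ and add the bound for $D_1$. □
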